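# The price of linearity for conformal ellipsoids under log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conformal ellipsoid of Henderson, Mazoyer and Gamboa has an affine center and a shape that does not depend on the input. We determine how much this costs for i.i.d. data whose $k$ inputs and $\ell$ residuals are jointly log-concave. The coverage level is fixed and at least $3/4$, and size is measured by the $\ell$-th root of the median volume. With $n\ge C(k+\ell)$ observations, the ellipsoid is within a factor $C\sqrt{1+k/\ell}$ of the best input-dependent region of any shape, chosen with full knowledge of the distribution. This order is attained by the limiting ellipsoid, and no valid method improves on it in the worst case by more than a factor $C(\log n)^{3/2}$. Against input-dependent ellipsoids, the factor tends to one when $k/\ell\to0$ and $\ell/n\to0$. These results follow from two inequalities of optimal order on the conditional density and the conditional covariance of a log-concave vector. The proofs use the slicing theorem and the recent Kannan–Lovász–Simonovits theorem.

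**Keywords** Conformal prediction, confidence ellipsoid, log-concave distribution, oracle inequality, moment map

## 1 Introduction

Conformal inference provides valid prediction sets whatever the score, so scores must be compared through the size of the sets they produce. Consider an input $X\in\mathbb R^k$, an output $Y\in\mathbb R^\ell$, a fixed predictor $\hat f$ and the residual $R=Y-\hat f(X)$. The smallest sets depend on the whole conditional law of $R$ given $X$, which is hard to estimate in high dimension.

Henderson, Mazoyer and Gamboa [11] use only the empirical mean and covariance of $(X,R)$. Their adjusted Mahalanobis score yields an explicit ellipsoid $\mathcal F^n_\alpha$, centered at the linear regression of $R$ on $X$ and shaped by a Schur complement. They show that it is asymptotically smaller than the usual conformal ball under ellipticity assumptions, and asymptotically optimal for Gaussian data. For general distributions it can lose even to the ball. This leaves open the question that decides whether a more elaborate method is worth using: outside the elliptical case, how much can be gained from a nonlinear center, a local covariance, or a different shape?

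We answer this question when $(X,R)$ has a log-concave density. This class contains the uniform law on every convex body and imposes no symmetry. The conditional mean may be nonlinear and the conditional covariance may vary with the input.

For a region $C(x)\subset\mathbb R^\ell$, possibly built from $n$ observations, define its *radius* by
$$\operatorname{rad}(C)=\big(\text{median of }\operatorname{Vol}C(X_{n+1})\big)^{1/\ell}.$$
We use the median because $\mathcal F^n_\alpha$ can equal $\mathbb R^\ell$ with positive probability. Let $r_{\rm all}$ be the infimum of $\operatorname{rad}(C)$ over all deterministic measurable regions with $\mathbb P(R\in C(X))\ge1-\alpha$. Let $r_{\rm ell}\ge r_{\rm all}$ be the same infimum when each $C(x)$ is an ellipsoid, $\varnothing$ or $\mathbb R^\ell$. Both oracles know the distribution.

**Theorem 1.1.** *Let $\alpha\in(0,1/4]$, $k,\ell\ge1$ and $p=k+\ell$. There are $c,C>0$, depending only on $\alpha$, with the following properties for i.i.d. data.*

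1. *If $(X,R)$ is log-concave and $n\ge Cp$, then*
$$\operatorname{rad}(\mathcal F^n_\alpha)\le C\sqrt{p/\ell}\;r_{\rm all}.$$
2. *If moreover $k\le\ell$, then*
$$\operatorname{rad}(\mathcal F^n_\alpha)\le\Big(1+C\Big(\frac k\ell+\frac1{\sqrt\ell}+\frac\ell n\Big)\Big)\,r_{\rm ell}.$$
3. *Let $n\ge3$, and let $C^n$ be any method with coverage at least $1-\alpha$ under every log-concave law. Then, for some log-concave law,*
$$\operatorname{rad}(C^n)\ge c\,(\log n)^{-3/2}\sqrt{p/\ell}\;r_{\rm ell}.$$

Thus $\mathcal F^n_\alpha$ has the best worst-case ratio among all valid methods, up to a factor $C(\log n)^{3/2}$. When outputs far outnumber inputs and $n\gg\ell$, nonlinear centers and local covariances bring no first-order gain in radius. For the limiting ellipsoid, the order $\sqrt{p/\ell}$ is attained, and so is $k/\ell+\ell^{-1/2}$ for large $\ell$ (Proposition 5.1).

Let us place these results in the literature. Local ellipsoids [18], learned norm balls [4] and conditional density level sets [12] all seek the gains that Theorem 1.1 bounds. The guarantees of [10] hold for arbitrary distributions, but have no covariates and compare with ellipsoids of bounded condition number, with some slack in coverage. The preprint [22] relates the gap between affine and optimal prediction to the generalized variance and to ellipticity. For log-concave laws, applying the slicing theorem [15] to the joint density leads to a factor $e^{Cp/\ell}$. To our knowledge, neither the factor $\sqrt{p/\ell}$ nor a factor tending to one was available.

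The proofs borrow several ideas. We use Eldan's stochastic localization [7] along a subspace, as in [2], together with Klartag's improved Lichnerowicz argument [14]. We also use the Stein kernel of the moment map [8, 13]. As we recall it, a tensor estimate of the kind in Appendix A drives the proof of the logarithmic Brunn–Minkowski inequality for symmetric bodies in [20]. We claim no priority for that computation, and prove in full the non-symmetric form needed here.

Section 2 recalls the conformal ellipsoid. Section 3 states the two inequalities on conditional laws, and Section 4 turns them into volume comparisons. Lower bounds are given in Section 5. Technical proofs are in Appendices A to E.

## 2 Background on the conformal ellipsoid

Let $V_i=(X_i,R_i)$, $1\le i\le n+1$, be i.i.d. with a density. Assume that $n>p$ and $n_\alpha:=\lceil(1-\alpha)(n+1)\rceil\le n$. We use the second ellipsoid of [11] without ridge penalty, in the following explicit form.

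Regress $R_i$ on $X_i^+=(1,X_i^\top)^\top$ by least squares over $i\le n$. Let $\hat e_i$ be the residuals and $\widetilde R_{n+1}$ the fitted value at $X_{n+1}$. Set
$$\mathcal A_n=\frac1n\sum_{i\le n}\hat e_i\hat e_i^\top,\qquad g_i=X_i^{+\top}\Big(\sum_{j\le n}X_j^+X_j^{+\top}\Big)^{-1}X_{n+1}^+,\qquad g=g_{n+1}=\sum_{i\le n}g_i^2,$$
$$c_i=\frac1n\hat e_i^\top\mathcal A_n^{-1}\hat e_i+\frac{g_i^2}{1+g}\quad(i\le n),\qquad\gamma=(1+g)\,c_{(n_\alpha)},$$
where $c_{(n_\alpha)}$ is the $n_\alpha$-th order statistic. Then $\mathcal F^n_\alpha=\mathbb R^\ell$ if $\gamma\ge1$, and otherwise
$$\mathcal F^n_\alpha=\{z:(z-\widetilde R_{n+1})^\top\mathcal A_n^{-1}(z-\widetilde R_{n+1})\le\rho\},\qquad\rho=\frac{n(1+g)\gamma}{1-\gamma}.\tag{1}$$

We recall why this set is valid. For a candidate $z$, put $u=z-\widetilde R_{n+1}$. The adjusted scores $S'_i(z)$ are the diagonal entries of the projector onto the columns of the residual matrix of the augmented regression. That matrix is $E+wu^\top/\sqrt{1+g}$, where $E=(\hat e_1,\dots,\hat e_n,0)^\top$ and $w=(-g_1,\dots,-g_n,1)^\top/\sqrt{1+g}$. The vector $w$ has unit length and is orthogonal to the columns of $E$, so $S_i'(z)\le c_i$ for $i\le n$. By the Sherman–Morrison formula, (1) is the set $\{z:S'_{n+1}(z)\le c_{(n_\alpha)}\}$. It therefore contains the conformal region, and $\mathbb P(R_{n+1}\in\mathcal F_\alpha^n)\ge1-\alpha$.

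## 3 Conditional laws and main results

### 3.1 Notations

A vector is *log-concave* if it has a density whose logarithm is concave. It is *isotropic* if it is centered with identity covariance. We write $f(x,r)$ for the density of $V=(X,R)$, $f(r|x)$ for the conditional density, and
$$\Sigma(x)=\operatorname{Cov}(R|X=x),\qquad\mathcal A=\Sigma^{RR}-\Sigma^{RX}(\Sigma^{XX})^{-1}\Sigma^{XR},$$
where the blocks are those of $\operatorname{Cov}V$. The limiting ellipsoid $\mathcal F_\alpha$ is centered at the linear conditional expectation, has matrix $\mathcal A$, and has coverage $1-\alpha$.

The median of $\zeta$ is $\inf\{v:\mathbb P(\zeta>v)\le1/2\}$. The ball of radius $\sqrt\ell$ in $\mathbb R^\ell$ has volume $b_\ell\le(2\pi e)^{\ell/2}$. The Frobenius norm is $\|\cdot\|_F$. Unless stated otherwise, $c$ and $C$ are universal constants that may change from line to line.

We use two theorems about a log-concave vector $\xi\in\mathbb R^d$.

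- **Slicing** [15]. The density of $\xi$ is at most $C^d(\det\operatorname{Cov}\xi)^{-1/2}$.
- **KLS** [3, Theorem 1.1]. If $\xi$ is isotropic, then $\operatorname{Var}\varphi(\xi)\le K\,\mathbb E|\nabla\varphi(\xi)|^2$ for locally Lipschitz square-integrable $\varphi$, with $K$ universal.

In particular, for isotropic $\xi$ and any square matrix $B$ (see also [17]),
$$\operatorname{Var}(\xi^\top B\xi)\le4K\|B\|_F^2.\tag{2}$$

A density $e^{-U}$ is *regular* if $U$ is smooth, its derivatives grow at most polynomially, and $\kappa I\preceq\nabla^2U\preceq\kappa'I$ for some $\kappa,\kappa'>0$. Gaussian convolution followed by multiplication by a Gaussian factor approximates any log-concave density by regular ones [3, Section 2]. The convergence holds almost everywhere, under a common exponentially decaying bound.

### 3.2 The conditional density and the conditional covariance

**Theorem 3.1.** *If $(X,R)$ is log-concave, then*
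$$\mathbb E\sup_rf(r|X)=\int\sup_rf(x,r)\,dx\le\Big(\frac{Cp}\ell\Big)^{\ell/2}(\det\mathcal A)^{-1/2}.$$

**Theorem 3.2.** *If $(X,R)$ is log-concave, then*
$$\log\det\mathcal A-\mathbb E\log\det\Sigma(X)\le\ell\log\Big(1+\frac{Ck}\ell\Big).$$
*In particular, the left side is at most $Ck$, whatever the number of outputs.*

*Remark (Geometry and information).* Theorem 3.1 is a conditional form of the slicing theorem. Let $\mathcal K\subset\mathbb R^p$ be a convex body whose uniform law is isotropic. The theorem says that every orthogonal projection of $\mathcal K$ of codimension $\ell$ has volume at most $(Cp/\ell)^{\ell/2}\operatorname{Vol}\mathcal K$. Together with the Gaussian entropy bound, it also shows that uncorrelated blocks $X,R$ of a log-concave vector have mutual information at most $\frac\ell2\log(Cp/\ell)$.

The proof of Theorem 3.1 starts from the following inequality. For $\varphi=W$ it is a consequence of the sharp varentropy bound (see [9]).

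**Proposition 3.3.** *Let $X$ have density $e^{-W}$ on $\mathbb R^k$, with $W$ smooth and $\kappa I\preceq\nabla^2W\preceq\kappa'I$ for some $\kappa,\kappa'>0$. If $\varphi$ is smooth and $-\nabla^2W\preceq\nabla^2\varphi\preceq\nabla^2W$, then*
$$\inf_{a\ \rm affine}\mathbb E\big(\varphi(X)-a(X)\big)^2\le k.$$

This controls one scalar function. To treat all the outputs together, we attach two residuals to the same input and tilt them in opposite directions $s$ and $-s$. Each tilt produces a function to which Proposition 3.3 applies. An integration by parts in $s$ then shows that the $\ell$ outputs share a single budget of order $p$.

## 4 Volume comparison with the oracles

**Proposition 4.1.** *Let $\alpha,\varepsilon\in(0,1)$. There is $C=C(\alpha,\varepsilon)$ such that, for i.i.d. log-concave data and $n\ge Cp$, with probability at least $1-\varepsilon$,*
$$\operatorname{Vol}\mathcal F^n_\alpha\le b_\ell(\det\mathcal A)^{1/2}\exp\big(C(\sqrt\ell+\ell p/n)\big).$$

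**Lemma 4.2.** *If $\xi\in\mathbb R^\ell$ is log-concave and an ellipsoid $\mathcal E$ satisfies $\mathbb P(\xi\in\mathcal E)\ge1/8$, then $\operatorname{Vol}\mathcal E\ge b_\ell(\det\operatorname{Cov}\xi)^{1/2}e^{-C\sqrt\ell}$.*

Both are proved in Appendix D. The oracles are bounded as follows.

**Proposition 4.3.** *If $(X,R)$ is log-concave and $\alpha\le1/4$, then*
$$r_{\rm all}\ge c\sqrt{\ell/p}\,(\det\mathcal A)^{1/(2\ell)},\qquad r_{\rm ell}^\ell\ge b_\ell(\det\mathcal A)^{1/2}e^{-C(k+\sqrt\ell)}.$$

*Proof.* Affine changes of variables of the form $(x,r)\mapsto(Gx+x_0,Hr+Bx+r_0)$ reduce us to isotropic $V$. If a region has coverage at least $3/4$ and median volume $v<\infty$, then
$$\mathbb P\big(R\in C(X),\ \operatorname{Vol}C(X)\le v\big)\ge1/4.\tag{3}$$
The left side is at most $v\,\mathbb E\sup_rf(r|X)$, so Theorem 3.1 gives the first bound.

By (3), the set $S$ of inputs where $\operatorname{Vol}C(x)\le v$ and the conditional coverage is at least $1/8$ has probability at least $1/8$. Put $N(x)=\mathbb E[|R|^2|X=x]-\ell$. This function is centered and has variance at most $4K\ell$, by (2). Since $N(x)\ge\operatorname{Tr}\Sigma(x)-\ell$, the function $N-\log\det\Sigma$ is nonnegative. Its mean is at most $Ck$, by Theorem 3.2.

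The Markov and Chebyshev inequalities thus provide $x\in S$ with $-\log\det\Sigma(x)\le C(k+\sqrt\ell)$. Lemma 4.2, applied to the conditional law at $x$, gives the second bound. ∎

Proposition 4.3 and Proposition 4.1 with $\varepsilon=1/2$ prove parts 1 and 2 of Theorem 1.1.

## 5 Non-elliptical examples and optimality

Consider the *cone law* on $\mathbb R^m\times\mathbb R$, with density proportional to $e^{-y}\mathbb 1\{|x|\le y\}$. Under this law, $|x|\sim\mathrm{Gamma}(m)$, and $y-|x|$ is a standard exponential independent of $x$. Hence $\operatorname{Var}y=m+1$, and $\operatorname{Cov}(x,y)=0$ by symmetry.

**Nonlinear mean.** Take $\ell$ independent cone laws of dimensions $m_j\ge0$, as equal as possible and summing to $k$. Use the heights $y$ as outputs. Then $\mathcal A=\operatorname{diag}(1+m_j)$, $\Sigma(x)=I$ and $\sup_rf(r|x)=1$. Moreover
$$\det\mathcal A\ge\Big(1+\frac k{2\ell}\Big)^\ell,$$
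because $\det\mathcal A=2^k$ if $k\le\ell$, and $m_j\ge k/(2\ell)$ otherwise. Theorems 3.1 and 3.2 are therefore optimal for all $k,\ell$, up to the value of $C$.

By Chebyshev's inequality, the ball centered at $\mathbb E[R|X]$ with squared radius $\ell+C\sqrt{\ell/\alpha}$ has coverage at least $1-\alpha$. Hence
$$r_{\rm ell}^\ell\le b_\ell\, e^{C\sqrt{\ell/\alpha}}.\tag{4}$$
Lemma 4.2, applied to the linear residual, then gives
$$\operatorname{rad}(\mathcal F_\alpha)/r_{\rm ell}\ge\big(1+k/(2\ell)\big)^{1/2}e^{-C/\sqrt{\alpha\ell}}.$$

**Varying scale.** Take one cone law with $m=\ell$. Use $x$ as output, and use $y$ and $k-1$ independent Gaussian variables as inputs. For large $\ell$ and $\alpha\le1/4$, the central limit theorem shows that $\mathcal F_\alpha$ is a Euclidean ball of radius at least $\ell+0.6\sqrt\ell$. The ball of radius $y$ has coverage one, and the median of $y$ is at most $\ell+1$. The ratio is thus at least $1+c/\sqrt\ell$.

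Taking the worse of the two examples proves the following.

**Proposition 5.1.** *Let $\alpha\le1/4$. The supremum of $\operatorname{rad}(\mathcal F_\alpha)/r_{\rm ell}$ over log-concave laws is at least $c_\alpha\sqrt{p/\ell}$. If $k\le\ell$ and $\ell$ exceeds a universal constant, it is at least $1+c_\alpha(k/\ell+\ell^{-1/2})$.*

A flexible method could learn these two examples. Part 3 of Theorem 1.1, proved in Appendix E, uses convex regression functions with too many pieces to be learned from $n$ observations.

## 6 Perspectives

Our results do not cover heavy-tailed laws, such as the Cauchy and inverse Dirichlet examples of [11]. We have not shown that the term $\ell/n$ in Theorem 1.1 is necessary, and a logarithmic gap remains between parts 1 and 3. The best constants in Theorems 3.1 and 3.2 are also left open.

## Appendix A. Proof of Proposition 3.3

We may assume that $X$ is centered. There is a smooth convex function $\psi$ such that $\nabla\psi$ is a diffeomorphism of $\mathbb R^k$ sending $e^{-\psi}dz$ to $e^{-W}dx$, and $\nabla^2\psi\preceq I/\kappa$. See [6] for existence, [8, 13] for the Hessian bound, and [5] for regularity.

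Set $\tau=\nabla^2\psi\circ(\nabla\psi)^{-1}$. Repeated indices are summed. The operators $\mathsf d_i=\tau_{ia}\partial_a$ are the derivatives in the coordinates $z$. Hence they commute, and $c_{ijl}=\mathsf d_l\tau_{ij}$ is totally symmetric.

Let $\delta(v)=\nabla W\cdot v-\operatorname{div}v$ be the adjoint of the gradient. Integration by parts in $z$ gives $\delta(\tau e_i)=x_i$. Consequently,
$$Lu:=\delta(\tau\nabla u)=x\cdot\nabla u-\operatorname{Tr}(\tau\nabla^2u),\qquad\mathbb E\operatorname{Tr}(\tau\nabla^2W)=\mathbb E[X\cdot\nabla W]=k.\tag{5}$$
For smooth vector fields $a,b$, one of them compactly supported, two integrations by parts give Bochner's formula
$$\mathbb E[\delta(a)\delta(b)]=\mathbb E\big[\partial_la_j\,\partial_jb_l+a^\top\nabla^2W\,b\big].\tag{6}$$

**Step 1: a second-order identity.** Fix $u\in C_c^\infty$, and put $H=\nabla^2u$, $P=\nabla^3u$ and $w=Lu-u$. Then
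$$\delta(\tau H\tau e_i)=\tau_{ia}(Hx)_a-\tau_{ia}\tau_{bd}P_{abd}-H_{ab}c_{abi}=\mathsf d_iw.$$
For every smooth $\varphi$, it follows that
$$\mathbb E[\varphi\,Lw]=\mathbb E[\partial_i\varphi\,\mathsf d_iw]=\mathbb E\operatorname{Tr}(\nabla^2\varphi\,\tau H\tau).\tag{7}$$

**Step 2: a tensor estimate.** Let $\mathcal W=\operatorname{Tr}(\nabla^2W\,\tau H\tau H\tau)$ and $B=(\mathsf d_i\mathsf d_jw)_{ij}$. Apply (6) to the pairs $(\tau H\tau e_i,\ \tau He_i)$ and $(\tau e_i,\ \tau H\tau He_i)$. Summing over $i$ and integrating the left sides by parts, we obtain
$$\mathbb E\operatorname{Tr}(HB)=\mathbb E[\mathcal W+I_1],\qquad I_1=\partial_l(\tau H\tau)_{ji}\,\partial_j(\tau H)_{li},$$
$$\mathbb E\operatorname{Tr}(\tau H\tau H)=\mathbb E[\mathcal W+I_2],\qquad I_2=\partial_l\tau_{ji}\,\partial_j(\tau H\tau H)_{li}.$$

The scalars $I_1,I_2$ are invariant under linear changes of coordinates, with $\tau$ contravariant and $H$ covariant. At a given point we may thus assume that $\tau=I$ and $H=\operatorname{diag}(\lambda_i)$. Using the symmetry of $P$ and $c$, and omitting their indices $ijl$, we find
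$$I_1=\sum_{ijl}\big(P^2+3\lambda_iPc+(\lambda_i^2+\lambda_i\lambda_j)c^2\big),\qquad I_2=\sum_{ijl}\big(2\lambda_iPc+(\lambda_i^2+\lambda_i\lambda_j)c^2\big).$$
Symmetrizing in $i,j,l$ gives
$$2I_1-I_2=\sum_{ijl}\Big[2\Big(P+\frac{\lambda_i+\lambda_j+\lambda_l}3c\Big)^2+\frac{(\lambda_i-\lambda_j)^2+(\lambda_j-\lambda_l)^2+(\lambda_l-\lambda_i)^2}{18}c^2\Big]\ge0.$$
Therefore
$$\mathbb E\mathcal W\le\mathbb E\big[2\operatorname{Tr}(HB)-\operatorname{Tr}(\tau H\tau H)\big]\le\mathbb E\operatorname{Tr}(\tau^{-1}B\tau^{-1}B)\le\mathbb E(Lw)^2.$$
The last inequality is (6) with $a=b=\tau\nabla w$.

Now write $\nabla^2\varphi=(\nabla^2W)^{1/2}O(\nabla^2W)^{1/2}$ with $\|O\|_{op}\le1$. By Cauchy–Schwarz, the last integrand in (7) is at most $(\mathcal W\operatorname{Tr}(\tau\nabla^2W))^{1/2}$. With (5), this yields
$$\mathbb E[\varphi\,L(L-1)u]\le\sqrt k\,\|L(L-1)u\|_2\qquad(u\in C_c^\infty).\tag{8}$$

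**Step 3: density.** It remains to show that any $h\in L^2$ orthogonal to all the functions $L(L-1)u$ is affine. The non-affine part of $\varphi$ is then a limit of such functions, and (8) gives the proposition.

In this step, gradients are measured with the quadratic form $\tau$, and constants may depend on $W$. Let $\eta=\eta_0(x/t)$ be a standard cutoff, with $t\to\infty$. Since $\tau$ is bounded, we have $|\nabla\eta|\le C/t$, $|L\eta|\le C$ and $L\eta\to0$ pointwise.

By elliptic regularity, $h$ is smooth and $v=(L-1)h$ satisfies $Lv=0$. Testing this equation against $\eta^6v$ gives $\|\eta^3\nabla v\|_2\le(C/t)\|\eta^2v\|_2$. Hence
$$\|\eta^2v\|_2^2=\mathbb E[h\,(L-1)(\eta^4v)]\le C\|h\|_2\|\eta^2v\|_2.$$
So $v\in L^2$, and letting $t\to\infty$ shows that $v$ is constant.

Replacing $h$ by $h+v$, we may assume that $Lh=h$. Testing against $\eta^2h$ gives $\nabla h\in L^2$. For $u=\eta h$, both $u$ and $Lu$ then tend to $h$ in $L^2$. By (7) with $\varphi=u$,
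$$\mathbb E\operatorname{Tr}\big((\tau\nabla^2u)^2\big)=\mathbb E[Lu\,(Lu-u)]\longrightarrow0.$$
Fatou's lemma gives $\nabla^2h=0$. ∎

## Appendix B. Proof of Theorem 3.1

Put $Z=\int\big(\int\sqrt{f(x,r)}\,dr\big)^2dx$ and $\Pi=\int\sup_rf(x,r)\,dx$. The theorem follows from the two inequalities
$$Z^2\ge(c\ell/p)^\ell\det\mathcal A,\qquad Z\,\Pi\le16^\ell.\tag{9}$$
Steps 1 to 3 prove the first. By dominated convergence, we may assume there that $f$ is regular.

**Step 1: opposite tilts.** For $s\in\mathbb R^\ell$, let $(X,R,R')$ have the law $\nu_s$ with density
$$Z^{-1}\sqrt{f(x,r)f(x,r')}\;e^{s\cdot(r-r')-\Lambda(s)},$$
where $\Lambda(s)$ normalizes the density. Write $\mathbb E_s$ for its expectation, and set
$$M=\frac{R+R'}2,\qquad D=R-R',\qquad y=\mathbb E_sD=\nabla\Lambda(s),\qquad\Gamma_s=\operatorname{Cov}_sD=\nabla^2\Lambda(s).$$
For a random variable $F$, let $F^\perp$ be its residual after projection in $L^2(\nu_s)$ onto the affine functions of $X$. Define
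$$A_s=\operatorname{Cov}_s(M^\perp),\qquad\Theta=\operatorname{Tr}(\Gamma_s^{-1}A_s).$$
The Hessian of the potential of $\nu_s$ does not depend on $s$. So the covariance of $\nu_s$ is bounded above and below, and its centered moments are bounded, uniformly in $s$.

By Prékopa's theorem, $J(x,s)=\log\int\sqrt{f(x,r)}\,e^{s\cdot r}dr$ is concave in $x$. Under $\nu_s$, the input $X$ has potential $-J(\cdot,s)-J(\cdot,-s)$ up to a constant, and regularity of $f$ gives the Hessian bounds required in Proposition 3.3. That proposition applies to $J(\cdot,s)-J(\cdot,-s)$. Thus $\varphi_s=\frac12\big(J(X,s)-J(X,-s)\big)$ satisfies
$$\mathbb E_s(\varphi_s^\perp)^2\le k/4,\qquad\nabla_s\varphi_s=\mathbb E_s[M|X].\tag{10}$$

**Step 2: averaging over the tilt.** Let $\Lambda^*$ be the Legendre transform of $\Lambda$. Draw $y$ with density proportional to $e^{-\Lambda^*(y)}$, set $s=\nabla\Lambda^*(y)$, and write $\langle\cdot\rangle$ for the corresponding average. For a smooth vector field $G$ which, with its derivative, has polynomial growth, integration by parts in $y$ gives
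$$\langle s\cdot G\rangle=\Big\langle\sum_{ij}(\Gamma_s^{-1})_{ij}\,\partial_{s_i}G_j\Big\rangle.$$
In particular, $\langle s\cdot y\rangle=\ell$.

Take $G=\mathbb E_s[F_s^\perp M^\perp]$, where $F_s$ is either $s\cdot M$ or $\varphi_s$. The uniform moment bounds and (10) ensure the required growth. Differentiating the projection coefficients produces affine functions of $X$, which contribute nothing by orthogonality. Hence
$$\big\langle\mathbb E_s[F_s^\perp\,s\cdot M^\perp]\big\rangle=\big\langle\mathbb E_s[(\nabla_sF_s)^\top\Gamma_s^{-1}M^\perp]+\mathbb E_s[F_s^\perp Q]\big\rangle,\tag{11}$$
where $Q=(D-y)^\top\Gamma_s^{-1}M^\perp$. In isotropic coordinates for $\nu_s$, the variable $Q$ is a quadratic form whose matrix has squared Frobenius norm $\Theta$. Since $F_s^\perp$ is centered, (2) gives
$$|\mathbb E_s[F_s^\perp Q]|\le C\big(\Theta\,\mathbb E_s(F_s^\perp)^2\big)^{1/2}.$$

First choose $F_s=s\cdot M$, and put $\sigma^2=\langle s^\top A_ss\rangle$. Then (11) gives $\sigma^2\le\langle\Theta\rangle+C\sigma\langle\Theta\rangle^{1/2}$. So $\sigma^2\le C\langle\Theta\rangle$.

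Next choose $F_s=\varphi_s$. Given $X$, the vectors $R$ and $R'$ are independent, so
$$\mathbb E_s\operatorname{Cov}_s(M|X)=\tfrac14\mathbb E_s\operatorname{Cov}_s(D|X)\preceq\tfrac14\Gamma_s.$$
By (10), the first term on the right of (11) equals $\Theta-\operatorname{Tr}\big(\Gamma_s^{-1}\mathbb E_s\operatorname{Cov}_s(M|X)\big)$, which is at least $\Theta-\ell/4$. Therefore
$$\langle\Theta\rangle-\ell/4\le\sqrt k\,\sigma+C\sqrt{k\langle\Theta\rangle}\le C\sqrt{k\langle\Theta\rangle},$$
and we conclude that
$$\langle\Theta\rangle\le Cp.\tag{12}$$

**Step 3: back to the original law.** Let $B$ be the regression matrix of $M$ on $X$ under $\nu_s$, and let $T=M-BX$. By log-concavity, the density of $(X,M,D)$ under $\nu_0$ is at most $f(x,m)/Z$. Under $f$, the vector $R-BX$ is log-concave with covariance at least $\mathcal A$. By slicing, the density of $(T,D)$ under $\nu_0$ is thus at most $C^\ell(\det\mathcal A)^{-1/2}/Z$.

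The relative entropy of $\nu_s$ with respect to $\nu_0$ is $\Lambda^*(y)$. Data processing and the Gaussian bound on the entropy of $(T,D)$ under $\nu_s$ give
$$\log\det A_s+\log\det\Gamma_s\ge\log\det\mathcal A+2\log Z-2\Lambda^*(y)-C\ell.$$
Under $\nu_s$, the density of $D$ at the origin is $e^{-\Lambda(s)}/Z$. Slicing and the arithmetic–geometric mean inequality give, respectively,
$$\log\det\Gamma_s\le2\log Z+2\Lambda(s)+C\ell,\qquad\log\det A_s\le\log\det\Gamma_s+\ell\log(\Theta/\ell).$$
Since $\Lambda^*\ge0$ and $\Lambda(s)+\Lambda^*(y)=s\cdot y$, the three inequalities imply
$$\log\det\mathcal A\le2\log Z+4\,s\cdot y+\ell\log(\Theta/\ell)+C\ell.$$
Averaging, and using (12) with Jensen's inequality, proves the first part of (9).

**Step 4: a reverse Hölder inequality.** This step is a functional form of Berwald's inequality [1]. Write $f=e^{-U}$. On the convex set $\Omega=\{(x,t):\inf_rU(x,r)<t\}$, the function
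$$\phi(x,t)=\operatorname{Vol}\{r:U(x,r)<t\}^{1/\ell}$$
is concave by the Brunn–Minkowski inequality. Under the log-concave probability $\Pi^{-1}e^{-t}\mathbb 1_\Omega\,dx\,dt$,
$$\mathbb E\phi^\ell=\frac1\Pi,\qquad\mathbb E\phi^{2\ell}=\frac{Z'}\Pi,\qquad Z'=\iiint\min\big(f(x,r),f(x,r')\big)\,dr\,dr'dx.$$
The tail $S(u)=\mathbb P(\phi>u)$ is log-concave with $S(0)=1$, so $S(u+v)\le S(u)S(v)$. Integrating against $u^{\ell-1}v^{\ell-1}$ gives $\mathbb E\phi^{2\ell}\le\binom{2\ell}\ell(\mathbb E\phi^\ell)^2$. Hence $Z'\le4^\ell/\Pi$.

Now fix $x$ with $m=\sup_rf(x,r)>0$. The inequality $f(x,\frac{r+r_0}2)\ge\sqrt{f(x,r)f(x,r_0)}$, with $f(x,r_0)\to m$, gives
$$\Big(\int\sqrt f\,dr\Big)^2\le\frac{4^\ell}m\Big(\int f\,dr\Big)^2\le4^\ell\iint\min\big(f(x,r),f(x,r')\big)\,dr\,dr'.$$
So $Z\le4^\ell Z'$, and (9) is proved. ∎

## Appendix C. Proof of Theorem 3.2

Let $\Delta$ denote the left side in the theorem. The Gaussian entropy bound gives $\det\Sigma(x)\ge(2\pi e)^{-\ell}(\sup_rf(r|x))^{-2}$. Theorem 3.1 and Jensen's inequality then give $\Delta\le\ell\log(Cp/\ell)$, which settles the case $k\ge\ell$.

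We now prove that $\Delta\le2Kk$. This suffices, since $2Kk\le\ell\log(1+e^{2K}k/\ell)$ for $k\le\ell$, by concavity.

**Lemma C.1.** *Let $\xi$ be isotropic, with a regular density $e^{-U}$ satisfying $\nabla^2U\succeq G\succeq0$ for a constant matrix $G$. For every vector $\theta$,*
$$\|\mathbb E[(\theta\cdot\xi)\xi\xi^\top]\|_F^2\le4K\big(|\theta|^2-\theta^\top G\theta\big).$$

*Proof.* Solve $\nabla U\cdot\nabla u-\operatorname{Tr}\nabla^2u=\theta\cdot\xi$, with $u$ and its derivatives of polynomial growth [3, Lemma 2.1]. Testing against linear functions gives $\mathbb E\nabla u=\theta$. Bochner's formula and Jensen's inequality give
$$|\theta|^2\ge\mathbb E\|\nabla^2u\|_F^2+\theta^\top G\theta.$$
For symmetric $B$, the KLS inequality applied to each $\partial_iu$ yields
$$\mathbb E[(\theta\cdot\xi)\,\xi^\top B\xi]=2\,\mathbb E[(\nabla u-\theta)\cdot B\xi]\le2\big(K\,\mathbb E\|\nabla^2u\|_F^2\big)^{1/2}\|B\|_F.$$
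Taking the supremum over $\|B\|_F=1$ proves the lemma. ∎

Observe $O_t=tX+\beta_t$, where $\beta$ is an independent Brownian motion. Given the observations up to time $t$, the vector $V$ has density proportional to $e^{O_t\cdot x-t|x|^2/2}f(x,r)$. Let $\mathbb E_t$ and $\Sigma_t$ be the expectation and covariance of this law. Let $\Gamma_t$ be the input block of $\Sigma_t$, and $A_t$ its Schur complement.

The stochastic localization equations [2, 7, 16] give, for a Brownian motion $\widetilde\beta$,
$$d\Sigma_t=\sum_{i\le k}T_i\,d\widetilde\beta_i-\Sigma_t^{\cdot X}\Sigma_t^{X\cdot}dt,\qquad T_i=\mathbb E_t\big[(V-\mathbb E_tV)_i\,(V-\mathbb E_tV)^{\otimes2}\big].$$
By Itô's formula, $\log\det\Sigma_t$ has drift
$$-\operatorname{Tr}\Gamma_t-\frac12\sum_{i\le k}\|\Sigma_t^{-1/2}T_i\Sigma_t^{-1/2}\|_F^2,$$
and $\log\det\Gamma_t$ has drift at most $-\operatorname{Tr}\Gamma_t$.

Apply Lemma C.1 to the whitened conditional law, with $\theta=\Sigma_t^{1/2}e_i$ and $G=t\,\Sigma_t^{1/2}(I_k\oplus0)\Sigma_t^{1/2}$. This gives
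$$\sum_{i\le k}\|\Sigma_t^{-1/2}T_i\Sigma_t^{-1/2}\|_F^2\le4K\operatorname{Tr}(\Gamma_t-t\Gamma_t^2).$$
For $t>0$, this inequality between moments extends from regular $f$ to all log-concave $f$ by approximation.

The martingale parts of the two log-determinants have quadratic variation rates at most $Cp\operatorname{Tr}\Gamma_t$, so they are true martingales. Also $\frac d{dt}\mathbb E\Gamma_t=-\mathbb E\Gamma_t^2$. Since $\det A_t=\det\Sigma_t/\det\Gamma_t$, we obtain
$$\log\det\mathcal A-\mathbb E\log\det A_t\le2K\int_0^t\mathbb E\operatorname{Tr}(\Gamma_u-u\Gamma_u^2)\,du=2Kt\,\mathbb E\operatorname{Tr}\Gamma_t\le2Kk.$$
The last step uses $\mathbb E\operatorname{Tr}\Gamma_t\le\mathbb E|X-O_t/t|^2=k/t$.

Finally, $A_t\preceq\operatorname{Cov}_t(R)$, which tends almost surely to $\Sigma(X)$ by martingale convergence. Its log-determinant is bounded above by the uniformly integrable martingale $\mathbb E_t|R|^2$. The reverse Fatou lemma gives $\Delta\le2Kk$. ∎

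## Appendix D. Proofs for Section 4

### D.1 Proof of Proposition 4.1

The ellipsoid (1) is equivariant under the maps used in Proposition 4.3, so assume that $V$ is isotropic. Constants may depend on $\alpha$ and $\varepsilon$. Put $\varepsilon'=\alpha\varepsilon/100$ and
$$\xi_i=(1,V_i^\top)^\top,\qquad S=\frac1n\sum_{i=2}^n\xi_i\xi_i^\top,\qquad E=S-I.$$
We have $\mathbb E\xi_1\xi_1^\top=I$, and log-concavity gives $\mathbb E(\theta\cdot\xi_1)^4\le C|\theta|^4$. Under these two conditions, Oliveira's theorem [19] gives $S\succeq I/2$ with probability at least $1-\varepsilon'$, provided that $n\ge C(p+\log(1/\varepsilon'))$.

Let $\eta$ be the squared Frobenius norm of the $\ell$ output rows of $E$. Fourth moments give $\mathbb E\eta\le C\ell p/n$, and (2) gives $\mathbb E(\operatorname{Tr}E^{RR})^2\le C$. So, with probability at least $1-3\varepsilon'$,
$$S\succeq I/2,\qquad\eta\le C\ell p/n,\qquad|\operatorname{Tr}E^{RR}|\le C.$$

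Let $B'$ be the regression matrix of the outputs on $X^+$ computed from $S$, and let $A'$ be the corresponding Schur complement. Put $u=R_1-B'X_1^+$. The residual $\hat e_1$ equals $u$ times a factor in $[0,1]$, and $\mathcal A_n\succeq A'$. Hence
$$t_1:=\hat e_1^\top\mathcal A_n^{-1}\hat e_1\le u^\top A'^{-1}u=\xi_1^\top N\xi_1,$$
where $0\preceq N\preceq S^{-1}$ by block inversion.

On the event above, $\|B'\|_F^2\le4\eta$. Since $A'^{-1}=(S^{-1})^{RR}$ and $S^{-1}=I-E+ES^{-1}E$,
$$\operatorname{Tr}N=\operatorname{Tr}\big(A'^{-1}(I+B'B'^\top)\big)\le\ell-\operatorname{Tr}E^{RR}+10\eta.$$
Given $S$, the variable $\xi_1^\top N\xi_1$ has mean $\operatorname{Tr}N$. By KLS, its variance is at most $4K\operatorname{Tr}N^2\le8K\operatorname{Tr}N$. Therefore
$$\mathbb P(t_1>t_*)\le4\varepsilon',\qquad t_*=\ell+C(\sqrt\ell+\ell p/n).$$

Define $t_i$ similarly. By exchangeability and Markov's inequality, at most $\alpha n/4$ indices have $t_i>t_*$, except with probability $16\varepsilon'/\alpha$. At most $\alpha n/4$ indices have $ng_i^2>4g/\alpha$. Except with probability $2\varepsilon'$, we also have $g\le2|X_{n+1}^+|^2/n\le Cp/n$.

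For $n\ge4/\alpha$ we have $n_\alpha\le(1-\alpha/2)n$, and so $nc_{(n_\alpha)}\le t_*+4g/\alpha$. If $n/p$ is large enough, it follows that $\gamma\le C\ell/n\le1/2$ and
$$\rho\le\ell\big(1+C(\ell^{-1/2}+p/n)\big).$$
Finally, except with probability $\varepsilon'$,
$$\log\det\mathcal A_n\le\operatorname{Tr}\mathcal A_n-\ell\le\frac1n\sum_{i\le n}|R_i|^2-\ell\le C.$$
The exceptional probabilities sum to less than $\varepsilon$. We conclude with $\operatorname{Vol}\mathcal F_\alpha^n=b_\ell(\rho/\ell)^{\ell/2}(\det\mathcal A_n)^{1/2}$. ∎

### D.2 Proof of Lemma 4.2

Assume that $\xi$ is isotropic, and write $\mathcal E=\{z:(z-m)^\top B(z-m)\le\ell\}$. We must show that $\log\det B\le C\sqrt\ell$. One-dimensional isotropic log-concave densities are bounded by one, so every eigenvalue $\lambda_i$ of $B$ is at most $256\ell$.

Let $b=2+2\log(256\ell)$. Let $B'$ have the same eigenvectors as $B$, with eigenvalues $\mu_i=\min(\lambda_i,b)$. The variable $(\xi-m)^\top B'(\xi-m)$ is at most $\ell$ with probability at least $1/8$. By (2) and Chebyshev's inequality,
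$$\operatorname{Tr}B'+m^\top B'm\le\ell+C\|B'\|_F+C\sqrt{b\,m^\top B'm}.$$
Hence $\operatorname{Tr}B'\le\ell+C\|B'\|_F+Cb$.

Put $s=\sum_{\lambda_i>6}\mu_i$, so that $\|B'\|_F\le6\sqrt\ell+\sqrt{bs}$. We have $\log\lambda_i\le\mu_i-1$ if $\lambda_i\le6$, and $\log\lambda_i\le\mu_i/2-1$ otherwise. Thus
$$\log\det B\le\operatorname{Tr}B'-\ell-\frac s2\le C\sqrt\ell+C\sqrt{bs}-\frac s2+Cb\le C\sqrt\ell.\qquad∎$$

## Appendix E. Proof of Theorem 1.1, part 3

**The family of laws.** Let $m=\lceil\log_2n\rceil+2$ and $B=\lfloor k/(\ell m)\rfloor$. Consider maps $\omega:\{\pm1\}^m\to\{0,1\}$ with $\omega(-\sigma)=1-\omega(\sigma)$. Such a map has one free bit for each pair of opposite orthants. Set
$$\mu(x)=\min_i|x_i|,\qquad\varphi_\omega(x)=\|x\|_1-\omega(\operatorname{sign}x)\,\mu(x).$$
This function is convex, being the maximum of the functions $\sum_{j\ne i}|x_j|$ and of the linear forms $\sigma\cdot x$ with $\omega(\sigma)=0$.

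Under $e^{-\varphi_\omega}dx$, an orthant has mass $1$ if its bit is $0$, and $m/(m-1)$ if its bit is $1$. So the normalizing constant does not depend on $\omega$, and the $2^{m-1}$ pairs of orthants are equally likely. Within an orthant, $\mu$ is exponential with rate $m$ or $m-1$. It lies in $[1/m,2/m]$ with probability at least $1/5$.

Take independent input blocks $X^{jb}$, for $j\le\ell$ and $b\le B$, with densities proportional to $e^{-\varphi_{\omega^{jb}}}$. Let the remaining inputs be independent Gaussian variables. With independent standard exponentials $E_j$, define the $j$-th output as
$$\sum_{b\le B}\varphi_{\omega^{jb}}(X^{jb})+E_j.$$
Apart from its Gaussian factor, the joint density is proportional to
$$\prod_je^{-r_j}\,\mathbb 1\Big\{r_j\ge\sum_b\varphi_{\omega^{jb}}(x^{jb})\Big\},$$
so it is log-concave. The argument for (4) gives $r_{\rm ell}\le C_\alpha$ for every law in this finite family.

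**The predictive density.** Draw all the free bits independently and uniformly. Call a block *hidden* if two conditions hold: its test input lies in a pair of orthants visited by none of its $n$ calibration inputs, and that test input has $\mu\in[1/m,2/m]$. Since $2^{m-1}\ge2n$, blocks are hidden independently, each with probability at least $1/10$. Let $N_j$ be the number of hidden blocks of output $j$.

Condition on all inputs, on the calibration noises, and on all bits except those of the test pairs in hidden blocks. This determines the calibration data. By Bayes' formula, the remaining bits $\omega^{jb}(\operatorname{sign}X^{jb}_{n+1})$ are independent, with odds $e^\mu\in[1,2]$. The coordinates of $R_{n+1}$ are therefore conditionally independent.

We use the Kolmogorov–Rogozin inequality [21]. If each of $N$ independent variables falls in any interval of length $h$ with probability at most $2/3$, their sum does so with probability at most $C/\sqrt{1+N}$.

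Take $h=1/(2m)$. The hidden part of output $j$ then falls in any unit interval with probability at most $Cm/\sqrt{1+N_j}$. After convolution with the law of $E_j$, the conditional density of that output is at most $\min(1,Cm/\sqrt{1+N_j})$.

The $N_j$ are independent binomial variables, with $\mathbb E(1+N_j)^{-1}\le10/(B+1)$. So the expected supremum of the conditional density of $R_{n+1}$ is at most $d^\ell$, where
$$d=\min\Big(1,\frac{Cm}{\sqrt{B+1}}\Big)\le Cm^{3/2}\sqrt{\ell/p}.$$

**Conclusion.** Let $v$ be the largest median volume of $C^n$ over the family, which we may assume finite. Inequality (3) holds for $C^n$ under each law, and hence on average over the bits. Its averaged left side is at most $vd^\ell$. Thus $v^{1/\ell}\ge1/(4d)$. Since $m\le C\log n$ and $r_{\rm ell}\le C_\alpha$, part 3 follows. ∎

## References

[1] L. Berwald. Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen. *Acta Math.* 79, 1947.

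[2] P. Bizeul. On measures strongly log-concave on a subspace. arXiv:2203.09422.

[3] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[4] S. Braun, L. Aolaritei, M. I. Jordan, F. Bach. Minimum volume conformal sets for multivariate regression. arXiv:2503.19068.

[5] D. Cordero-Erausquin, A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.* 39, 2019.

[6] D. Cordero-Erausquin, B. Klartag. Moment measures. *J. Funct. Anal.* 268, 2015.

[7] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[8] M. Fathi. Stein kernels and moment maps. *Ann. Probab.* 47, 2019.

[9] M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.

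[10] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.

[11] I. Henderson, A. Mazoyer, F. Gamboa. Adaptive inference with random ellipsoids through Conformal Conditional Linear Expectation. arXiv:2409.18508. See also their talk *Multidimensional conformal prediction with random ellipsoids*, December 2025.

[12] R. Izbicki, G. Shimizu, R. B. Stern. CD-split and HPD-split: efficient conformal regions in high dimensions. *J. Mach. Learn. Res.* 23, 2022.

[13] B. Klartag. Logarithmically-concave moment measures I. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, 2014.

[14] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[15] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35, 2025.

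[16] B. Klartag, J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324.

[17] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

[18] S. Messoudi, S. Destercke, S. Rousseau. Ellipsoidal conformal inference for multi-target regression. *PMLR* 179, 2022.

[19] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 2016.

[20] OpenAI. Preprint on the logarithmic Brunn–Minkowski conjecture, 2026. Cited from memory, for attribution only; no result from it is used.

[21] B. A. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.* 6, 1961.

[22] *Generalized variance and optimal prediction.* arXiv:2612.20676.
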